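\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bpr}{\noindent{\em Proof. }}
\newcommand{\epr}{\hfill$\square$\par\medskip}
\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\Z{\mathbb{Z}}
\def\G{{\cal G}}
\def\U{{\cal U}}

\begin{document}

\title{\bf Robust $n$-Fold Integer Programming with Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the complexity of robust $n$-fold integer programming, for a fixed bimatrix,
when the decision maker and nature alternate for $q$ moves, nature chooses from boxes, and
the decision maker moves last. The problem is solvable in polynomial time for $q\leq2$ with
arbitrary linear costs, and for $q\leq4$ with cost coefficients bounded by a constant.
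For a suitable bimatrix, each further move makes it complete for the next level of the
polynomial hierarchy. We also give an exact description of polynomial size of the
worst-case cost of $n$-fold integer recourse, and apply the results to multicommodity
flows and three-way tables.
\end{abstract}

\section{Introduction}

In robust optimization with recourse, some decisions are taken before the uncertain data
are revealed and others afterwards, see \cite{BGGN}. Onn \cite{Onn14} treated robust integer
programming as a game in which a decision maker picks a feasible point and nature picks a
cost vector. Using Graver bases, he found tractable cases for $n$-fold programs such as
multicommodity flows. In that game nature cannot affect the constraints and no player moves
twice. So it does not cover the problem of fixing a plan, observing uncertain demands,
and then meeting them with an integer flow. Here we let nature act on the constraints, and
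we determine how many moves the tractability of $n$-fold programs survives.

A {\em bimatrix} $A$ is a pair of integer matrices $A_1\in\Z^{r\times t}$ and
$A_2\in\Z^{s\times t}$. An {\em $n$-fold system} for $A$ has variables $x=(x^1,\dots,x^n)$,
arranged in {\em bricks} $x^i\in\Z^t$, finite integer bounds $l\leq x\leq u$, and equations
\begin{equation}\label{System}
S(x)\ :=\ \sum_{i=1}^nA_1x^i\ =\ b^0\ ,\qquad A_2x^i\ =\ b^i\ ,\quad i=1,\dots,n\ .
\end{equation}
The first $r$ equations are {\em linking} and the others are {\em local}. The bimatrix is
fixed. The number $n$ varies, and the integer vectors $b,l,u$ and a cost vector
$c=(c^1,\dots,c^n)$ are given in binary. The {\em $n$-fold program} of minimizing $cx$ over
this system is solvable in polynomial time \cite{DHOW,Onn10}.

In the {\em $q$-move game} the input also assigns each variable to one of $q$ moves.
The two players alternate, and move $q$ belongs to the decision maker. The player on move
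sees all earlier choices and gives the variables of that move integer values within their
bounds. In particular, nature chooses from a box. At the end the decision maker pays $cx$
if (\ref{System}) holds and $\infty$ otherwise. The problem is to decide whether the value
of the game is at most a given integer $\gamma$. For instance, $q=3$ is the two-stage
robust problem
$$\min_{\rm plan}\ \max_{\rm demands}\ \min_{\rm recourse}\
\{cx\ :\ x\mbox{ satisfies (\ref{System})}\}\ .$$
We call $c$ {\em bounded} if its entries are bounded in absolute value by a fixed constant.
This includes robust feasibility, where $c=0$, and places no restriction on $b,l,u$.

Without special structure, robust problems with integer recourse are typically complete for
higher levels of the polynomial hierarchy, see \cite{GLW,PKGH}. For linear inequalities in a
fixed number of variables, one move is polynomial by Lenstra \cite{Len}, two moves are
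polynomial by Kannan \cite{Kan}, and three are NP-complete by Nguyen and Pak \cite{NP}.
We prove the corresponding classification for $n$-fold systems, where the numbers of
variables and of equations both grow. Write $H_j$ for $\Sigma^p_j$ if $j$ is odd and for
$\Pi^p_j$ if $j$ is even, so that $H_1={\rm NP}$.

\begin{theorem}\label{Main}
For fixed $q$, the complexity of the $q$-move game is as follows:
\begin{center}
\begin{tabular}{|c|cc|}
\hline
 & polynomial time & beyond \\
\hline
arbitrary $c$ & $q\leq2$ & $H_{q-2}$-complete for $q\geq3$ \\
bounded $c$ & $q\leq4$ & $H_{q-4}$-complete for $q\geq5$ \\
\hline
\end{tabular}
\end{center}
The polynomial time bounds and the membership in $H_j$ hold for every fixed bimatrix.
There is one fixed bimatrix for which all the hardness statements hold, even with unary
data, and with $c=0$ in the second row.
\end{theorem}

Thus with bounded costs the $n$-fold structure removes four levels of the hierarchy,
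where fixed dimension removes two.

With arbitrary costs, the two-stage problem remains tractable if the plan affects the
recourse only through the linking equations. This holds for a richer model of uncertainty.
For each brick $i$ let a set $\U_i$ of possible data $(b^i,l^i,u^i,c^i)$ be given.
It is either a {\em list}, whose members carry nonnegative integer weights, or a {\em box},
in which $b^i$ ranges over the integer points of a box, the other data are fixed, and the
weights are zero. A {\em scenario} picks one member of each $\U_i$, with total weight at most
a budget given in unary, in the spirit of \cite{BeS}. We assume that some scenario exists.
The {\em worst-case recourse cost} at $v\in\Z^r$ is
$$R(v)\ :=\ \max_{\rm scenarios}\ \min\{cx\ :\ x\in\Z^{nt},\ S(x)=v,\
A_2x^i=b^i\mbox{ for all }i,\ l\leq x\leq u\}\ ,$$
where $\min\emptyset=\infty$.

\begin{theorem}\label{Recourse}
For every fixed bimatrix there are a positive integer $M$ and a polynomial time algorithm
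that writes down, for each residue $\rho\in\Z_M^r$, linear inequalities defining a polyhedron
$P_\rho\subseteq\R^{r+1}$ such that, for all integer $v\equiv\rho\pmod M$ and real $\tau$,
$$R(v)\leq\tau\quad\Longleftrightarrow\quad(v,\tau)\in P_\rho\ .$$
Consequently $\min\{wy+R(b^0+Wy):y\in Y\}$ can be solved in polynomial time, for arbitrary
integer $w$, in each of the following cases:
\begin{enumerate}
\item $Y$ is the set of integer points of a rational polytope of fixed ambient dimension,
and $W$ is any integer matrix;
\item $Y$ is the solution set of another $n$-fold system with a fixed bimatrix, and
$Wy=\sum_iW_1y^i$ for a fixed integer matrix $W_1$.
\end{enumerate}
\end{theorem}

In both theorems the degree of the polynomial depends on the fixed data. We also note that
nature cannot be given a linking equation of its own. Suppose that it picks
$0\leq z_i\leq a_i$ subject to $\sum z_i=a_0$, and that the decision maker must answer with
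$x\in\{0,1\}^n$ satisfying $x_i\leq z_i$, $x_i\leq a_i-z_i$ and $\sum x_i\geq1$.
Then nature wins exactly when some subset of $a_1,\dots,a_n$ sums to $a_0$.

The algorithms start from a Lagrangian relaxation that retains the linking equations as
congruences, an idea of Bell and Shapiro \cite{BS}. That a modulus independent of $n$ closes
the duality gap is a form of the periodic convexity found by Eisenbrand and Rothvoss
\cite{ER} for fixed matrices, and by Ligthart \cite{Lig} and Kouteck\'y, Lassota and Ligthart
\cite{KLL} for block-structured programs. We need in addition a short list of multipliers
that serves all right-hand sides and bounds at once. With it we replace the last two moves
of a game by a single move in a larger $n$-fold system.

Section 2 contains the proofs. Section 3 treats multicommodity flows, three-way tables,
and games on general integer programs.

\section{Proofs}

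A {\em constant} is a number depending only on the fixed bimatrix. Put
$$X_i\ :=\ \{x\in\Z^t\ :\ A_2x=b^i,\ l^i\leq x\leq u^i\}\ ,\qquad
X\ :=\ X_1\times\cdots\times X_n\ .$$
Fixing a variable only changes its bounds, so the moves of a game preserve this form.

Write $x\sqsubseteq y$ if each $x_j$ lies between $0$ and $y_j$. The {\em Graver basis} $\G$
of $A_2$ consists of the $\sqsubseteq$-minimal nonzero integer vectors in the kernel of $A_2$.
It is finite, and we call its elements {\em pieces}. We use two standard facts,
see \cite[Chapters 3 and 4]{Onn10}.
\begin{itemize}
\item[(G1)] If $x,x'\in X_i$ then $x'-x$ is a sum of pieces $g\sqsubseteq x'-x$.
Adding any subsum to $x$ gives a point of $X_i$.
\item[(G2)] There is a constant $k\geq1$ such that every finite multiset of pieces with
$\sum A_1g=0$ splits into {\em groups} of at most $k$ pieces, each with $\sum A_1g=0$.
Indeed, these multisets form a finitely generated monoid.
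\end{itemize}

We also use the following theorem of Eisenbrand and Rothvoss \cite{ER}. It rests on the fact
that the Chv\'atal rank is bounded in terms of the matrix alone \cite{CGST}. Each round of cuts
applies a fixed rational linear map to the right-hand side and rounds down.

\begin{proposition}\label{Hull}
For every integer matrix $B$ there are a positive integer $D$ and an integer matrix $B'$
such that, for every integer vector $d$, the convex hull of the integer solutions of
$B\xi\leq d$ is $\{\xi:B'\xi\leq F(d)\}$, where $F$ is a rational affine function on each
residue class of $d$ modulo $D$.
\end{proposition}

It is convenient to allow {\em block systems} of constant size $\kappa$. These have at most
$\kappa$ linking constraints, and each brick has at most $\kappa$ variables and $\kappa$
local constraints. Constraints are equations or inequalities, and their integer coefficients
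lie in $[-\kappa,\kappa]$ and may vary from brick to brick. Such a system can be written as
an $n$-fold system for a bimatrix depending only on $\kappa$. Add slack variables with large
enough bounds, assign them to the last move, and put the linking slacks in the first brick.
Pad with zero rows. Then use the bimatrix that has $3\kappa$ copies of every integer column
in $[-\kappa,\kappa]^{2\kappa}$, and fix the unused variables to zero.

\begin{lemma}\label{Duality}
There are constants $M,h$ and a finite set ${\cal L}$ of linear maps $\Q^{th}\to\Q^r$,
depending only on $A$, with the following property. For every feasible $n$-fold program there
are $L\in{\cal L}$ and bricks $i_1,\dots,i_h$ such that, with $\pi=L(c^{i_1},\dots,c^{i_h})$,
its optimal value equals
\begin{equation}\label{Relaxation}
\min\{cx+\pi(b^0-S(x))\ :\ x\in X,\ S(x)\equiv b^0\!\!\pmod M\}\ .
\end{equation}
For every other $\pi$, the value (\ref{Relaxation}) is at most the optimal value.
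\end{lemma}

\bpr
Let $\bar x$ be optimal. Substituting it in (\ref{Relaxation}) proves the last sentence.

Say that a piece $g$ is {\em available} in brick $i$ if $\bar x^i+g\in X_i$. Among the bricks
in which $g$ is available, let $I_g$ consist of $k$ with the smallest cost $c^ig$, or of all
of them if there are fewer than $k$. Call $g$ {\em plentiful} if $|I_g|=k$, and then put
$\gamma_g:=\max\{c^ig:i\in I_g\}$. Let $I:=\bigcup_gI_g$, so that $|I|\leq k|\G|$.
If $I$ is empty then $X=\{\bar x\}$ and $\pi=0$ will do. Otherwise consider, for $v\in\Z^r$,
the program
\begin{equation}\label{Small}
\begin{array}{ll}
\mbox{minimize}&\displaystyle\sum_{i\in I}c^i(x^i-\bar x^i)+\sum_g\gamma_g\lambda_g\\[5mm]
\mbox{subject to}&\displaystyle\sum_{i\in I}A_1(x^i-\bar x^i)+\sum_g\lambda_gA_1g=v\ ,
\quad x^i\in X_i\ ,\quad\lambda_g\in\Z_+\ ,
\end{array}
\end{equation}
where $g$ runs over the plentiful pieces. It has two properties.

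First, every $x\in X$ gives a solution of (\ref{Small}) with $v=S(x)-b^0$ and cost at most
$cx-c\bar x$. For $i\notin I$, split $x^i-\bar x^i$ into pieces by (G1). Each such piece $g$
is available in a brick outside $I_g$, so it is plentiful and $\gamma_g\leq c^ig$.
Let $\lambda_g$ count these pieces.

Second, (\ref{Small}) has value $0$ at $v=0$. The value is at most $0$, so suppose that some
solution has negative cost. Split each $x^i-\bar x^i$, $i\in I$, into pieces located in brick
$i$, and add $\lambda_g$ unlocated copies of each plentiful $g$, at cost $\gamma_g$ each.
By (G2), some group of at most $k$ of these pieces has $\sum A_1g=0$ and negative cost.
Place its unlocated pieces one at a time, each $g$ in a brick of $I_g$ that holds no other
piece of the group. This is possible since $|I_g|=k$, and it does not increase the cost.
Each brick now holds either a subsum as in (G1) or a single available piece. Adding the group
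to $\bar x$ gives a cheaper feasible point, which is a contradiction.

Now write (\ref{Small}), up to a constant term, as $\min\{w\xi:B\xi\leq d+Ev,\ \xi\mbox{ integer}\}$.
The matrices $B,E$ depend only on $|I|$ and the set of plentiful pieces, so they come from a
fixed finite family. Let $M$ be a common multiple of the numbers $D$ that Proposition
\ref{Hull} provides for this family. For $v\equiv0\pmod M$ the integer hull is then
$\{\xi:B'\xi\leq f+Cv\}$, where $B',C$ again come from a fixed finite family. At $v=0$ the
minimum of $w\xi$ is attained at the point $\bar\xi$ with $x^i=\bar x^i$ and $\lambda=0$.
By linear programming duality there is $y\geq0$, supported on linearly independent rows
of $B'$, with $yB'=-w$ and $-yf=w\bar\xi$. Put $\pi:=-yC$. Every solution $\xi$ of
(\ref{Small}) with $v\equiv0$ then has cost $w\xi-w\bar\xi\geq\pi v$. By the first property,
$$cx-c\bar x\ \geq\ \pi(S(x)-b^0)\qquad\mbox{for all $x\in X$ with }S(x)\equiv b^0\ .$$
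So (\ref{Relaxation}) equals $c\bar x$. Finally, $y$ is a linear function of $w$ once its
support is known, and each $\gamma_g$ is $c^ig$ for some $i\in I$. Hence $\pi$ is obtained
from $(c^i)_{i\in I}$ by one of finitely many linear maps. We may take $h:=k|\G|+1$,
repeating bricks as needed.
\epr

\begin{lemma}\label{Feasibility}
There are a constant $M$ and a finite nonempty set $\Pi\subset\Z^r$, depending only on $A$,
such that an $n$-fold system is feasible if and only if for every $\pi\in\Pi$ there is
$x\in X$ with $S(x)\equiv b^0\pmod M$ and $\pi S(x)\leq\pi b^0$.
\end{lemma}

\bpr
A feasible point serves for every $\pi$, and both conditions fail if $X$ is empty. Suppose
that $X$ is nonempty and the system is infeasible. Append the columns of $I_r$ and $-I_r$ to
$A_1$ and zero columns to $A_2$. Give the old variables cost $0$. Give the new ones cost $1$,
lower bound $0$, and upper bounds so large that the program is feasible. Its optimal value
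is positive. All bricks have the same cost vector, so the multiplier $\pi'$ of Lemma
\ref{Duality} lies in a fixed finite set. Setting the new variables to zero in
(\ref{Relaxation}) shows that $\pi'(b^0-S(x))>0$ for all $x\in X$ with $S(x)\equiv b^0$.
Let $\Pi$ contain an integer vector that is a negative multiple of each possible $\pi'$.
\epr

Both lemmas remain true when $M$ is replaced by a multiple, so we use one $M$ for both.
The next lemma is a one-variable form of periodic convexity, compare \cite{Lig}.

\begin{lemma}\label{Corners}
Let $f(z)\in\Z\cup\{\infty\}$ be the optimal value of an $n$-fold program with one specified
variable fixed to $z$. There is a constant $M'$ such that
$f(z)\leq\max\{f(z'),f(z'')\}$ whenever $z'<z<z''$ lie within the bounds of that variable
and are congruent modulo $M'$.
\end{lemma}

\bpr
We may assume that there are optimal solutions $x',x''$ for $z',z''$. Split $x''-x'$ into
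groups by (G1) and (G2). Adding any set of groups to $x'$ preserves all equations and bounds.
Each group increases the specified variable by an integer in $[0,p]$, its {\em size},
where $p\geq1$ is a constant. Let $M':=p\cdot p!$.

Combine groups of equal positive size into packs of total size $p!$ for as long as possible.
The total size of the leftover groups is less than $M'$ and is divisible by $p!$. Add packs
to them to form a bundle of size $M'$, and form further bundles from $p$ packs each.
If $z=z'+jM'$ and $z''=z'+JM'$, there are $J$ bundles, of total cost $f(z'')-f(z')$.
Adding the $j$ cheapest to $x'$ shows that $f(z)\leq f(z')+\frac jJ(f(z'')-f(z'))$.
\epr

Therefore, in its {\em last} move, nature loses nothing by keeping each variable at distance
less than $M'$ from one of its bounds. This leaves a list $Z_i$ of at most $N:=(2M')^t$
choices in brick $i$, and the list does not depend on the earlier moves.

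Let $\omega:=M^r$. A {\em profile} is a function $\phi:\Z_M^r\to\Q\cup\{\infty\}$.
We evaluate it at an integer vector by reducing modulo $M$. The product of two profiles is
$$(\phi\otimes\psi)(\rho)\ :=\ \min\{\phi(\sigma)+\psi(\rho-\sigma)\ :\ \sigma\in\Z_M^r\}\ .$$
The {\em level} of $\phi$ is its minimum, or $0$ if $\phi$ is identically $\infty$.
Its {\em shape} is $\phi$ minus its level. A product of profiles equals the sum of their
levels plus the product of their shapes. For $\pi\in\Pi$, the {\em $\pi$-profile} of $X_i$ is
$$\phi_i(\rho)\ :=\ \min\{\pi A_1x\ :\ x\in X_i,\ A_1x\equiv\rho\!\!\pmod M\}\ .$$
In these terms, Lemma \ref{Feasibility} says that the system is feasible if and only if
\begin{equation}\label{Test}
(\phi_1\otimes\cdots\otimes\phi_n)(b^0)\ \leq\ \pi b^0\qquad\mbox{for every }\pi\in\Pi\ .
\end{equation}

\begin{lemma}\label{Profiles}
Profiles have the following properties.
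\begin{enumerate}
\item Each finite entry of a product of shapes is a sum of fewer than $\omega$ entries of
the factors.
\item Given $n$ lists of profiles with nonnegative integer weights, a unary budget, and
$\rho$, one can maximize $(\phi_1\otimes\cdots\otimes\phi_n)(\rho)$ in polynomial time over
all choices, within the budget, of one profile $\phi_i$ from each list.
\item There is an integer constant $K$ such that, for every $\pi\in\Pi$ and every set $X_i$,
the finite entries of the shape of its $\pi$-profile lie in $\{0,\dots,K\}$.
\end{enumerate}
\end{lemma}

\bpr
By the pigeonhole principle, any $\omega$ elements of $\Z_M^r$ have a nonempty subsequence
with sum zero.

For part 1, let the $i$th shape vanish at $\sigma_i$. Among the sequences $(\rho_i)$ that
attain the entry, take one with the fewest indices where $\rho_i\neq\sigma_i$. If there were
$\omega$ such indices, some of the differences $\rho_i-\sigma_i$ would sum to zero, and we
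could reset those $\rho_i$ to $\sigma_i$ at no extra cost.

For part 2, note that by part 1 only polynomially many profiles arise as products of listed
shapes. For $i=1,\dots,n$, and for each attainable pair of a total weight and a product of the
first $i$ shapes, compute the largest attainable sum of levels from the values for $i-1$.
The answer is read off at $i=n$.

For part 3, let $x\in X_i$ attain the level and let $x'\in X_i$ have $A_1x'\equiv\rho$.
Split $x'-x$ into pieces, and discard nonempty subsets with $\sum A_1g\equiv0$ until fewer
than $\omega$ pieces remain. Adding these to $x$ gives a point of $X_i$ with residue $\rho$.
So any $K\geq0$ that bounds all the numbers $\omega|\pi A_1g|$ will do.
\epr

\noindent{\em Proof of Theorem \ref{Recourse}.}
Regard the entries of the $b^i$ as further variables of the bricks. Lemma \ref{Corners}, for
the enlarged bimatrix, then replaces each box $\U_i$ by a list of constant length without
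changing $R$. So assume that all $\U_i$ are lists.

Let $\Pi'$ consist of the images, under the maps in ${\cal L}$, of all $h$-tuples of listed
cost vectors. This set has polynomial size. For $\pi\in\Pi'$ and each member of $\U_i$ define
$$\psi_i(\rho)\ :=\ \min\{c^ix-\pi A_1x\ :\ x\in X_i,\ A_1x\equiv\rho\!\!\pmod M\}\ .$$
For $\pi\in\Pi$ let $\phi_i$ be the $\pi$-profile of that member. All entries of these
profiles are values of integer programs in fixed dimension, and can be computed by \cite{Len}.
By Lemma \ref{Profiles}(2) we can compute
$$\alpha_{\pi,\rho}:=\max_{\rm scenarios}(\phi_1\otimes\cdots\otimes\phi_n)(\rho)\ ,\qquad
\beta_{\pi,\rho}:=\max_{\rm scenarios}(\psi_1\otimes\cdots\otimes\psi_n)(\rho)$$
for $\pi\in\Pi$ and $\pi\in\Pi'$ respectively. Let $v\equiv\rho$. By (\ref{Test}), all
scenarios are feasible at $v$ if and only if $\alpha_{\pi,\rho}\leq\pi v$ for all $\pi\in\Pi$.
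In that case Lemma \ref{Duality}, applied to each scenario, gives
$R(v)=\max\{\pi v+\beta_{\pi,\rho}:\pi\in\Pi'\}$. So we may take
$$P_\rho\ :=\ \{(v,\tau)\ :\ \pi v\geq\alpha_{\pi,\rho}\ \ (\pi\in\Pi)\ ,\quad
\tau\geq\pi v+\beta_{\pi,\rho}\ \ (\pi\in\Pi')\}\ ,$$
understood to be empty if one of the constants is infinite.

In case 1, minimize $wy+\tau$ for each $\rho$, subject to $y\in Y$, $v=b^0+Wy\equiv\rho$ and
$(v,\tau)\in P_\rho$. This is a mixed-integer program in fixed dimension, so \cite{Len} applies.
In case 2, let $R_0(v'):=\min\{wy:y\in Y,\ Wy=v'\}$. Append $W_1$ to the linking rows of $Y$
and apply the first part of the theorem with a single scenario. This describes $R_0$ by
polyhedra as well. Minimizing $R_0(v')+R(b^0+v')$ is again a constant number of mixed-integer
programs in fixed dimension. An optimal $y$ is recovered from $v'$ by solving one $n$-fold program.
\epr

We now turn to four moves. The {\em width} of a finite set $T$ of vectors is the largest
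distance between two of its members in the maximum norm. The next lemma trades the last two
moves for one move and a choice of linking right-hand side from a set of small width.

\begin{lemma}\label{Elimination}
Let the variables of an $n$-fold system be divided into earlier variables $w$, variables $z$
of nature, and last variables. One can construct in polynomial time a block system of constant
size, in $w$ and new variables, with unspecified linking right-hand side $v$, and a list $T$
of integer vectors of width $O(n)$, such that the following are equivalent for every $w$
within its bounds:
\begin{enumerate}
\item[(a)] for every $z$, the last variables can be chosen to satisfy (\ref{System});
\item[(b)] for some $v\in T$, the new variables can be chosen to satisfy the block system.
\end{enumerate}
\end{lemma}

\bpr
By Lemma \ref{Corners} with $c=0$, it suffices in (a) to consider $z^i\in Z_i$. List $Z_i$ as
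$z^{i,1},\dots,z^{i,N}$, with repetitions if necessary. Let $e=(a,\pi,j)$ run over
$\{1,\dots,N\}\times\Pi\times\{1,\dots,\omega\}$. A {\em label} $\lambda$ assigns to each $e$
a vector $\rho_\lambda(e)\in\{0,\dots,M-1\}^r$ and an integer $d_\lambda(e)\in[-\omega K,K]$.
The number of labels is constant.

Brick $i$ of the new system stores one response $x^{i,e}\in\Z^t$ for each $e=(a,\pi,j)$.
Its earlier coordinates are the variables $w^i$, its nature coordinates are the numbers
$z^{i,a}$, and its last coordinates are new variables with the original bounds. The brick also
has integer vectors $\eta^{i,e}$, integers $\mu^i_\pi$ for $\pi\in\Pi$, and binary variables
$\varepsilon^i_\lambda$ that select a label. Its local constraints are
$\sum_\lambda\varepsilon^i_\lambda=1$ and, for each $e=(a,\pi,j)$,
$$A_2x^{i,e}=b^i\ ,\quad
A_1x^{i,e}=M\eta^{i,e}+\sum_\lambda\varepsilon^i_\lambda\rho_\lambda(e)\ ,\quad
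\pi A_1x^{i,e}\leq\mu^i_\pi+\sum_\lambda\varepsilon^i_\lambda d_\lambda(e)\ .$$
The variables $\eta,\mu$ get bounds of polynomial encoding length, large enough for the
values used below.

For a sequence of labels $\lambda_1,\dots,\lambda_n$ and $\pi\in\Pi$ define
$$\delta_\pi\ :=\ \max_{a_1,\dots,a_n}\ \min_{j_1,\dots,j_n}\
\Big\{\sum_id_{\lambda_i}(a_i,\pi,j_i)\ :\
\sum_i\rho_{\lambda_i}(a_i,\pi,j_i)\equiv b^0\!\!\pmod M\Big\}\ .$$
This depends only on the number $n_\lambda$ of occurrences of each label. It can be computed
by Lemma \ref{Profiles}(2), and if it is finite then $|\delta_\pi|\leq n\omega K$.
The linking constraints are
\begin{equation}\label{Linking}
\sum_i\varepsilon^i_\lambda=n_\lambda\quad\mbox{for all }\lambda\ ,\qquad
\sum_i\mu^i_\pi\leq\pi b^0-\delta_\pi\quad\mbox{for all }\pi\in\Pi\ .
\end{equation}
Let $T$ list their right-hand sides for all count vectors $(n_\lambda)$ for which every
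$\delta_\pi$ is finite. It has polynomial length and width $O(n)$.

Assume (b), and let nature choose $z^{1,a_1},\dots,z^{n,a_n}$. For $\pi\in\Pi$, take
$j_1,\dots,j_n$ attaining the inner minimum in $\delta_\pi$ for the selected labels.
The point $x$ with bricks $x^{i,(a_i,\pi,j_i)}$ agrees with $w$ and $z$ and satisfies the local
equations. Moreover $S(x)\equiv b^0$ and $\pi S(x)\leq\sum_i\mu^i_\pi+\delta_\pi\leq\pi b^0$.
Lemma \ref{Feasibility} now gives (a).

Assume (a). Let $X_{i,a}$ be the set $X_i$ with $w^i$ and $z^{i,a}$ fixed. It is nonempty.
Fix $\pi\in\Pi$, let $\phi_{i,a}$ be the $\pi$-profile of $X_{i,a}$, and let $\mu^i_\pi$ be the
largest of the levels of $\phi_{i,1},\dots,\phi_{i,N}$. Define the truncated profiles
$$\phi'_{i,a}\ :=\ \max\{\phi_{i,a}-\mu^i_\pi\ ,\ -\omega K\}\ .$$
Their levels are at most $0$. By Lemma \ref{Profiles}(3), the finite entries of their shapes
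are at most $K$, so their own finite entries lie in $[-\omega K,K]$. As $j$ varies, let
$x^{i,(a,\pi,j)}$ run through one minimizer for each finite entry of $\phi_{i,a}$, with
repetitions if necessary. Let the label of brick $i$ record the residue $\rho$ of that entry
and the number $\phi'_{i,a}(\rho)$. Doing this for all $\pi$ satisfies the local constraints.

It remains to check the inequality in (\ref{Linking}), that is, to show for all
$a_1,\dots,a_n$ that
\begin{equation}\label{Goal}
(\phi'_{1,a_1}\otimes\cdots\otimes\phi'_{n,a_n})(b^0)\ \leq\ \pi b^0-\sum_i\mu^i_\pi\ .
\end{equation}
By (a) and (\ref{Test}), this holds with $\phi_{i,a_i}-\mu^i_\pi$ in place of $\phi'_{i,a_i}$.
In particular the left side of (\ref{Goal}) is finite. Taking each $a_i$ to be of largest level
shows also that the right side is nonnegative. If truncation changes none of the $n$ factors
we are done. Otherwise some factor has level $-\omega K$, and by Lemma \ref{Profiles}(1) the
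left side is at most $-\omega K+(\omega-1)K\leq0$. This proves (\ref{Goal}) and hence (b).
\epr

\begin{lemma}\label{Targets}
Let the variables of an $n$-fold system be divided into variables $z$ of nature and last
variables, and let $T\subset\Z^r$ be a list of width $\Delta$. In time polynomial in the input
length and $\Delta$, one can decide whether for every $z$ there are $v\in T$ and values of the
last variables that satisfy (\ref{System}) with $b^0=v$.
\end{lemma}

\bpr
Let $X_i(z^i)$ be the set $X_i$ with $z^i$ fixed. If $T$ or some $X_i(z^i)$ is empty, the
answer is no. Otherwise, for $\pi\in\Pi$ let $\mu^i_\pi$ be the largest level of the
$\pi$-profile of $X_i(z^i)$ over all $z^i$, and let $\mu_\pi:=\sum_i\mu^i_\pi$. If for some
$\pi$ we have $\mu_\pi>\pi v$ for all $v\in T$, then nature wins by attaining these levels,
and the answer is again no. So assume that
$$\mu_\pi-\pi v\ \leq\ \|\pi\|_1\Delta\qquad\mbox{for all }\pi\in\Pi,\ v\in T\ .$$

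The {\em deficit} of $z^i$ at $\pi$ is the nonnegative integer by which its level falls short
of $\mu^i_\pi$. Given $z$, let $D_\pi$ be the sum of the deficits and let $\psi_\pi$ be the
product of the shapes of the $\pi$-profiles. By (\ref{Test}), the system is feasible for $z$
and $v$ if and only if
$$\mu_\pi-D_\pi+\psi_\pi(v)\ \leq\ \pi v\qquad\mbox{for all }\pi\in\Pi\ .$$
By Lemma \ref{Profiles}, the finite entries of $\psi_\pi$ lie in $\{0,\dots,\omega K\}$.
Put $U:=\omega K+\Delta\max_\pi\|\pi\|_1$. When $D_\pi\geq U$, the inequality for $\pi$ holds
exactly when $\psi_\pi(v)$ is finite. So the feasible $v\in T$ are determined by the
{\em state} $(\min\{D_\pi,U\},\psi_\pi)_{\pi\in\Pi}$ of $z$, and there are polynomially many states.

Define the state of a single brick, or of the first $i$ bricks, in the same way. States
combine by addition capped at $U$ and by $\otimes$. Hence, once the attainable states of each
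brick are known, we can list those of the first $i$ bricks for $i=1,\dots,n$, and test each
final state against $T$.

We still have to answer three questions about a single brick: whether some $X_i(z^i)$ is empty,
whether some $z^i$ has level at least a given number, and whether some $z^i$ has a given state.
The second yields $\mu^i_\pi$ by binary search. Each question is expressed by one of finitely
many fixed formulas of Presburger arithmetic, in which $b^i,l^i,u^i,U$ and the given numbers
are free variables. By quantifier elimination, each formula is equivalent to a fixed Boolean
combination of linear inequalities and congruences, which can be evaluated in polynomial time.
\epr

\noindent{\em Proof of Theorem \ref{Main}.}
A move may have no variables, so a game with fewer moves is a special case of a game with more.
We prove the two polynomial entries first.

\medskip\noindent{\em Entry (1,1):}
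By Lemma \ref{Corners}, nature may be restricted to the lists $Z_i$. Each member of $Z_i$ is a
choice of bounds for brick $i$. So the value of the two-move game is $R(b^0)$, which
Theorem \ref{Recourse} computes.

\medskip\noindent{\em Entry (2,1):}
Since $c$ is bounded, adding $cx\leq\gamma$ as a linking constraint gives a block system of
constant size. So it suffices to decide whether the decision maker can satisfy an $n$-fold
system in the four-move game. Apply Lemma \ref{Elimination}, with $w$ the variables of the
first two moves. The decision maker wins if and only if, for every first move of nature, there
are $v\in T$, a second move, and values of the new variables that satisfy the new block system.
Write this system in $n$-fold form. Since $T$ has width $O(n)$, Lemma \ref{Targets} decides
the question in polynomial time.

\medskip
Membership in $H_{q-2}$ and $H_{q-4}$ follows. Each move has polynomial encoding length, and
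the outcome of the last two or four moves is a polynomial time predicate of the earlier ones.
For hardness we use sentences with $j$ alternating blocks of Boolean quantifiers, the innermost
one existential, followed by a formula $\Phi$ in 3-CNF. Deciding them is $H_j$-complete
\cite{Wra}. Each Boolean variable $p_1,\dots,p_m$ gets its own brick, and the first $j$ moves
choose these variables. We show how the remaining moves test $\Phi$. Both constructions below
are block systems whose size is an absolute constant, so one bimatrix serves for both and for
all $q$. All numbers in them are polynomially bounded.

\medskip\noindent{\em Entry (1,2):}
Here $j=q-2$. We may assume that every clause has exactly three literals, repetitions allowed,
and that each variable occurs at most seven times. To achieve this, replace the occurrences of
a variable by copies in the innermost block, tied to it by a chain of equivalences.

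Number the occurrences of literals $o=1,\dots,J$. Let $a_o$ be the index of the clause of $o$.
Let $f_o$ be the expression $p_\nu$ or $1-p_\nu$ that equals $1$ when this literal is false.
Nature picks $z_o\in\{0,1\}$. The decision maker then picks $h_o\in\{0,1\}$ and
$x_o\in\{-1,0,1\}$ subject to
$$h_o\geq z_o+f_o-1\ ,\qquad-z_o\leq x_o\leq z_o\ ,\qquad\sum_ox_o=0\ ,$$
and pays $\sum_oh_o+J\sum_oa_ox_o$. The variables indexed by $o$ lie in the brick of the
corresponding Boolean variable, so only the last constraint is linking.

If nature selects occurrences from two different clauses, the decision maker sets $x_o=1$ on one
with the smaller clause index and $x_o=-1$ on one with the larger, and pays at most $J-J=0$.
Otherwise $\sum a_ox_o=0$, and the least payment is the number of selected false literals.
So the last two moves have value at most $2$ exactly when $\Phi$ is satisfied.

\medskip\noindent{\em Entry (2,2):}
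Here $j=q-4$ and $c=0$. Give the literal $p_\nu$ the weight $\nu$ and its negation the weight
$2m+1-\nu$. We introduce {\em slots} $o$, each with a literal, its weight $a_o$, and a flag
$f_o$. The brick of $p_\nu$ has slots for $p_\nu$ and its negation, with flags $p_\nu$ and
$1-p_\nu$. Each clause gets a brick with a slot for each of its literals. The flags of these
slots are binary variables with sum $1$, which the decision maker chooses in move $j$.
A {\em conflict} is a pair of flagged slots with complementary literals, that is, with weights
summing to $2m+1$. The clause flags can be chosen without conflict exactly when $\Phi$ is
satisfied. So it suffices to design four moves that nature wins exactly when there is a conflict.

In the first of these, nature picks integers $0\leq z_o\leq a_o$. In the second, the decision
maker picks integers $0\leq h_o\leq3$ and binary variables $\theta^+,\theta^-$ and
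$y_i^+,y_i^-$ for $i=1,\dots,J$, where $J:=2m+1+\sum a_o$. The constraints on them are
$$h_o\leq3z_o\ ,\qquad h_o\leq1+2(a_o-z_o)+2(1-f_o)\ ,\qquad\theta^++\theta^-\geq1\ ,$$
$$\sum_oh_o\geq3(\theta^++\theta^--1)\ ,\qquad
\sum_oz_o-(2m+1)=\theta^++\sum_iy^+_i-\theta^--\sum_iy^-_i\ .$$
In the third, nature picks binary variables $\zeta^\pm_i$. In the fourth, the decision maker
picks binary variables $x^\pm_i,\sigma^\pm$ and integers $0\leq e^\pm\leq J$, subject, for each
sign, to
$$x_i^\pm\leq y_i^\pm\ ,\quad x_i^\pm\leq\zeta_i^\pm\ ,\quad x_i^\pm\geq y_i^\pm+\zeta_i^\pm-1\ ,
\quad\sigma^\pm\leq\theta^\pm\ ,\quad\sum_ix_i^\pm+\sigma^\pm=2e^\pm\ .$$
The variables $z_o,h_o$ lie in the brick of their slot. Each index $i$ has a brick of its own,
and one more brick holds $\theta^\pm,\sigma^\pm,e^\pm$. There are four linking constraints, and
the weights occur only in bounds and right-hand sides.

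The last constraints force $x_i^\pm=y_i^\pm\zeta_i^\pm$. If $\theta^+=1$, then $\sigma^+$ can
correct any parity, and if all $y_i^+$ vanish there is nothing to correct. If $\theta^+=0$ and
some $y_i^+=1$, nature makes $\sum x_i^+$ odd and wins. The same holds for the other sign.
So the last two moves amount to the requirement that $y_i^\pm\leq\theta^\pm$ for all $i$.

Let $d:=\sum z_o-(2m+1)$, so that $|d|\leq J$. The choice $(\theta^+,\theta^-)=(1,0)$ can be
completed to a winning second move exactly when $d\geq1$, and $(0,1)$ exactly when $d\leq-1$.
The choice $(1,1)$ can be completed exactly when $\sum h_o\geq3$ is attainable. The largest
possible $h_o$ is $0$ if $z_o=0$, is $1$ if $z_o=a_o$ and $f_o=1$, and is $3$ otherwise.
Hence nature wins exactly when it can reach $\sum z_o=2m+1$ with at most two nonzero $z_o$,
each equal to the weight of a flagged slot. Every weight is at most $2m$, so this happens
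exactly when there is a conflict.
\epr

\section{Applications}

Consider $l$ indivisible commodities to be shipped from $m$ suppliers to $n$ consumers.
A {\em plan} fixes the stock $s_i^k$ of commodity $k$ at supplier $i$, and possibly also the
capacity $u_{i,j}$ of the channel from supplier $i$ to consumer $j$. Each planned quantity is
an integer in a given interval and is bought at a given unit price. Nature then reveals the
demands $d_j^k$, and we pay given unit costs for a flow $x\in\Z_+^{l\times m\times n}$ with
$$\sum_jx^k_{i,j}\leq s_i^k\ ,\qquad\sum_ix^k_{i,j}=d_j^k\ ,\qquad\sum_kx^k_{i,j}\leq u_{i,j}\ .$$
The {\em two-stage robust multicommodity flow problem} asks for a plan that minimizes its own
price plus the worst-case cost of the flow. In the robust flow problems of \cite{Onn14}, by
comparison, the stocks, capacities and demands are known and only the costs are uncertain.

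\begin{corollary}\label{Flows}
For fixed $l$ and $m$, the two-stage robust multicommodity flow problem is solvable in
polynomial time in each of the following cases.
\begin{enumerate}
\item Only the stocks are planned, and prices and costs are arbitrary. Each consumer has a box
of demands, or a weighted list of possible demands, capacities and flow costs, subject to a
common unary budget.
\item Both stocks and capacities are planned, the demands lie in a box, and all unit prices and
costs are integers bounded by a constant.
\end{enumerate}
\end{corollary}

\bpr
Make each consumer a brick, with its demand and capacity constraints local. The $lm$ supply
constraints are linking. In case 1 the plan is the linking right-hand side and has fixed
dimension, so Theorem \ref{Recourse} applies. In case 2, put $u_{i,j}$ and $d_j^k$ in brick
$j$ and the stocks in one further brick. This is a three-move game with bounded costs.
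Its value is found from Theorem \ref{Main} by binary search on $\gamma$, and an optimal plan by
repeatedly halving the intervals of the planned variables.
\epr

Next consider $l\times m\times n$ tables of nonnegative integers with prescribed line sums,
$$\sum_ix_{i,j,k}=u_{j,k}\ ,\qquad\sum_jx_{i,j,k}=v_{i,k}\ ,\qquad\sum_kx_{i,j,k}=w_{i,j}\ .$$
Let the two players fill in the entries, each within a given interval. With two moves and $c=0$
this is a question in disclosure control. It asks whether the published line sums are
consistent with {\em every combination} of values of some sensitive entries in their intervals.

\begin{corollary}\label{Tables}
For fixed $l$ and $m$, the $q$-move game on $l\times m\times n$ tables is solvable in
polynomial time for $q\leq2$ with arbitrary costs and for $q\leq4$ with bounded costs.
\end{corollary}

\bpr
Take the $n$ layers of the table as bricks. The sums $u_{j,k}$ and $v_{i,k}$ give local
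equations, and the $lm$ sums $w_{i,j}$ give linking ones. Now apply Theorem \ref{Main}.
\epr

Finally, consider the game on an arbitrary system of linear equations in bounded integer
variables. Shift the lower bounds to zero and add slack variables for the upper bounds.
De Loera and Onn \cite{DO} construct in polynomial time line sums for $3\times m\times n$
tables such that erasing certain entries maps the tables bijectively onto the solutions of
this system. Assign the slack variables and the erased entries to the last move, at cost zero.
The resulting game on tables is equivalent to the original one. So the parameter $m$, which
was used in \cite{Onn14} for uncertain costs, applies to robust integer programming with
recourse as well. Every such game has a representation with some $m$, and for each fixed $m$
the games covered by Corollary \ref{Tables} are solvable in polynomial time.

\end{document}
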